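# THE BEST POSITIVE DEFINITE REFORMULATION OF A SADDLE-POINT SYSTEM WITH BLOCK-DIAGONAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dollar, Gould, Stoll, and Wathen observed that many conjugate gradient methods for a symmetric saddle-point system $Kz=d$ work with a matrix $\sigma K+KWK$. We ask how well conditioned this matrix can be made when $W$ and the preconditioner are block diagonal, and $W$ is applied only up to a spectral equivalence constant $\chi\ge1$. For every nonsingular indefinite $K$ we find the exact infimum of the ratio of the endpoints of a guaranteed eigenvalue interval. It is determined by the pencil formed from $K$ and its copy with negated off-diagonal blocks. Let $\rho$ be the spectral radius of this pencil. If the trailing block is negative semidefinite and $K$ has the inertia of a constrained minimizer, the infimum is $1+(\chi-1)\rho$ for $\sigma>0$ and $\chi\rho^2$ for $\sigma\le0$. We also show that $\rho$ is the infimum of the condition number of $K$ under positive definite block-diagonal preconditioning. For a negative semidefinite trailing block, the block-triangular preconditioner of $H$-MINRES with positive definite diagonal blocks has the same infimum.

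**Key words.** saddle-point problems, conjugate gradients, optimal scaling, indefinite leading block

**AMS subject classifications.** 65F08, 65F10, 65F35

## 1. Introduction

Linear systems in saddle-point form must be solved at each step of many methods for constrained optimization. When the problem is nonconvex the leading block is indefinite, and much of the theory of block preconditioning no longer applies.

Our subject is the system

$$Kz=d,\qquad K=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\tag{1}$$

with symmetric $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$. The matrix $K$ is nonsingular throughout. We write $\preceq$ for the semidefinite order, and "block diagonal" always refers to the partition in (1). For a matrix $T$ with real eigenvalues, $\kappa(T)$ is the ratio of their largest to their smallest modulus.

Dollar, Gould, Stoll, and Wathen [4] replace (1) by

$$(\sigma K+KWK)z=(\sigma I+KW)d,\qquad W=\begin{bmatrix}D&F^T\\F&E\end{bmatrix},\tag{2}$$

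and characterize when the new matrix is positive definite, so that the conjugate gradient (CG) method applies. The normal equations have $\sigma=0$, and the Bramble–Pasciak method [3] has $\sigma<0$. The method of Forsgren, Gill, and Griffin [6] and the Bramble–Pasciak-like method of [4] have $\sigma>0$. All of these have $F=0$.

In this paper we ask how good the best member of this family is. Some restriction is needed, since every symmetric matrix has the form (2) for some $W$. We take $F=0$ and a block-diagonal preconditioner, allow inexact weights, and give an exact answer (Theorem 2.2). We then use it to assess the methods of [4]. When $C$ and $A+B^TC^{-1}B$ are positive definite, the Bramble–Pasciak-like CG method with a suitable leading block comes within a factor of four of the optimum. When $C\succeq0$, its MINRES variant cannot attain a smaller condition number than block-diagonal preconditioning can.

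Earlier analyses treat a given preconditioner or a family with a few scalar parameters; see [3, 13, 16, 17] and, recently, [9]. Gould and Simoncini [8] bound eigenvalues for indefinite $A$. Zulehner [18] characterizes robust block-diagonal norms for semidefinite $A$ and $C$. Southworth and Olivier [15] ask in what sense, if any, the Schur complement is an optimal diagonal block.

Our proof needs the optimal block-diagonal scaling of $K$ itself. For positive definite $K$ this is known from Forsythe and Straus [7] and Eisenstat, Lewis, and Schultz [5], and for $2\times2$ matrices from Grosdidier, Morari, and Holt [10]. Lower bounds obtained from sign changes are classical [2, 7] and appear in block form in Nett and Manousiouthakis [12]. We have not found the matching upper bound for indefinite block matrices in the literature, nor any optimization of (2) over its matrix parameters.

## 2. The best reformulation

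Any symmetric block-diagonal weight is a difference of two semidefinite ones. We therefore call a triple $(W_1,W_2,L)$ of symmetric block-diagonal matrices a *design* if $W_1,W_2\succeq0$ and $L\succ0$. The matrix $L$ is the preconditioner.

Weights usually involve inverses, which are applied approximately. Given $\chi\ge1$, we call $W=\widetilde W_1-\widetilde W_2$ *admissible* if the $\widetilde W_i$ are block diagonal and $W_i\preceq\widetilde W_i\preceq\chi W_i$. The least and greatest admissible weights are

$$\underline W=W_1-\chi W_2,\qquad \overline W=\chi W_1-W_2.$$

Let $\underline M$ and $\overline M$ be the corresponding matrices in (2). The design *guarantees* $\kappa$ if

$$L\preceq\underline M\preceq\overline M\preceq\kappa L.\tag{3}$$

Equivalently, the eigenvalues of $L^{-1}(\sigma K+KWK)$ lie in $[1,\kappa]$ for every admissible $W$. We denote by $\kappa_\sigma(\chi)$ the infimum of the values guaranteed by some design. In particular, $\kappa_\sigma(1)$ is the infimum of the condition number over all positive definite reformulations with $F=0$ and all block-diagonal $L\succ0$.

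Let $J=\operatorname{diag}(I_n,-I_m)$. The answer is expressed through the eigenvalue problem

$$JKJv=\omega Kv,\qquad JKJ=\begin{bmatrix}A&-B^T\\-B&-C\end{bmatrix}.\tag{4}$$

Put $\Omega=K^{-1}JKJ$ and let $\rho=\rho(K)$ be its spectral radius. We will use the following facts.

- Since $J\Omega J=\Omega^{-1}$, an eigenpair $(\omega,v)$ gives the eigenpair $(1/\omega,Jv)$. Hence $\rho\ge1$.
- Since $\omega v^*Kv=(Jv)^*K(Jv)$ is real, $v^*Kv=0$ whenever $\omega$ is not real.
- A block-diagonal congruence $K\mapsto G^TKG$ replaces $\Omega$ by $G^{-1}\Omega G$. It preserves (3) if $W_i\mapsto G^{-1}W_iG^{-T}$ and $L\mapsto G^TLG$.

LEMMA 2.1. *Let $X_{ij}$ be the blocks of $K^{-1}$. Then*

$$\rho+\rho^{-1}=2\max_g\big(|g|+|1-g|\big),$$

*where $g$ runs over the eigenvalues of $X_{11}A$. The same holds with $-X_{22}C$ in place of $X_{11}A$.*

For nonsingular $A$ we have $-X_{22}=(C+BA^{-1}B^T)^{-1}$. Thus $\rho$ is determined by the pencil $(C+BA^{-1}B^T,C)$ that appears in [8] and [4, section 4.2.3].

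THEOREM 2.2. *Let $K$ be nonsingular and indefinite, $\sigma\in\mathbb R$, and $\chi\ge1$. Then $\kappa_\sigma(\chi)$ is the largest of $\chi$ and the following numbers, taken over all eigenpairs $(\omega,v)$ of (4) with $|\omega|>1$:*

- *$\chi|\omega|^2$, if $\sigma v^*Kv\le0$;*
- *$1+(\chi-1)|\omega|$, if $\sigma v^*Kv>0$ and $\omega<0$;*
- *$1+(1-\chi^{-1})\omega$, if $\sigma v^*Kv>0$ and $\omega>0$.*

The theorem is proved in section 3. It takes a simpler form when $C\succeq0$. Let $K_\theta$ denote $K$ with $C$ replaced by $\theta C$. Among the $\theta>0$ for which $K_\theta$ is singular, let $\theta_+$ be the smallest above 1 and $\theta_-$ the largest below 1. Set

$$\rho_\pm=\frac{\sqrt{\theta_\pm}+1}{|\sqrt{\theta_\pm}-1|},$$

with $\rho_\pm=1$ if $\theta_\pm$ does not exist.

COROLLARY 2.3. *If $K$ is indefinite and $C\succeq0$, then $\rho=\max(\rho_+,\rho_-)$ and*

$$\kappa_\sigma(\chi)=\begin{cases}\max\{1+(\chi-1)\rho_+,\ \chi\rho_-^2\},&\sigma>0,\\ \chi\rho^2,&\sigma=0,\\ \max\{\chi\rho_+^2,\ 1+(1-\chi^{-1})\rho_-\},&\sigma<0.\end{cases}$$

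*If in addition $A\succeq0$ or $C=0$, then $\rho=1$ and all three values equal $\chi$.*

COROLLARY 2.4. *If $C\succeq0$ and $K$ has $n$ positive and $m$ negative eigenvalues, then $\rho=\rho_+$ and*

$$\kappa_\sigma(\chi)=1+(\chi-1)\rho\quad(\sigma>0),\qquad \kappa_\sigma(\chi)=\chi\rho^2\quad(\sigma\le0).$$

Appendix A contains the proofs of the lemma and both corollaries.

The inertia in Corollary 2.4 is the one given by second-order sufficient optimality conditions. In that setting the negative curvature of $A$ matters only through $\theta_+$, the factor by which the regularization $C$ could grow before $K$ became singular. If $\theta_+\ge4$, for instance, then $\rho\le3$ however indefinite $A$ is.

## 3. Optimal block-diagonal scaling and the proof of Theorem 2.2

In this section we first precondition $K$ itself. Indefiniteness is not needed for this step.

THEOREM 3.1. *Let $K$ be symmetric and nonsingular. Then*

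- *every block-diagonal $L\succ0$ satisfies $\kappa(L^{-1}K)\ge\rho$;*
- *for every $\varepsilon>0$ there is a block-diagonal $L\succ0$ such that each eigenvalue of $L^{-1}K$ lies within $\varepsilon$ of $\{\pm1,\pm\rho\}$.*

*In particular, $\inf_L\kappa(L^{-1}K)=\rho$.*

*Proof.* For the first statement, a congruence reduces us to $L=I$. Then $\rho\le\|K^{-1}\|\,\|JKJ\|=\kappa(K)$.

For the second we minimize a norm over an orbit closure, an idea of Kempf and Ness [11]. Let $\mathcal O$ be the set of nonsingular limits of matrices $G^TKG$ with $G$ nonsingular and block diagonal. This set is invariant under such congruences, and $\rho$ is constant on it by continuity. The function $\operatorname{tr}(X^2+X^{-2})$ has compact sublevel sets in $\mathcal O$, so it has a minimizer $X$.

Differentiating along $e^{tY}Xe^{tY}$ gives $\operatorname{tr}\,Y(X^2-X^{-2})=0$ for all symmetric block-diagonal $Y$. The diagonal blocks of $X^2-X^{-2}$ therefore vanish, so this matrix anticommutes with $J$. With $\psi(x)=x-1/x$, this says that $\psi(JX^2J)=\psi(X^{-2})$. Since $\psi$ is injective on $(0,\infty)$,

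$$(JXJ)^2=X^{-2}.\tag{5}$$

For $\Omega_X=X^{-1}JXJ$, equation (5) gives $\Omega_X\Omega_X^T=\Omega_X^T\Omega_X=X^{-4}$. Thus $\Omega_X$ is normal, and $\rho=\|X^{-2}\|=\|X^2\|$. The eigenvalues of $X^2$ consequently lie in $[1/\rho,\rho]$. It remains to move them to the endpoints.

Split $\mathbb R^{n+m}$ orthogonally into minimal subspaces invariant under both $J$ and $X$, and work on one of them. There, any symmetric matrix commuting with $J$ and $X$ is scalar. Write

$$X=U+V,\qquad JXJ=U-V,$$

so that $U$ commutes and $V$ anticommutes with $J$. By (5), $U^2+V^2=\frac12(X^2+X^{-2})$. This matrix commutes with $J$ and $X$, so it equals $c_0I$, where $1\le c_0\le\frac12(\rho+\rho^{-1})$.

Now $U^2=c_0I-V^2$ commutes with $U$, $V$, and $J$. Hence $U^2=aI$ and $V^2=bI$, with $a,b\ge0$ and $a+b=c_0$. Also $X^2(JXJ)^2=I$ gives $(UV+VU)^2=(c_0^2-1)I$.

Let $X_t=e^{tJ/2}Xe^{tJ/2}=e^{tJ}U+V$ and $c_t=a\cosh2t+b$. Then

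$$X_t^2-c_tI=a\sinh(2t)J+Y_t,\qquad Y_t=e^{tJ}UV+e^{-tJ}VU.$$

Here $Y_t$ anticommutes with $J$, and $Y_t^2=Y_0^2+2ab(\cosh2t-1)I$. Squaring gives

$$(X_t^2-c_tI)^2=(c_t^2-1)I.$$

If $a>0$, choose $t$ with $c_t=\frac12(\rho+\rho^{-1})$. The eigenvalues of $X_t^2$ then lie in $\{\rho,1/\rho\}$. If $a=0$, then $X^2$ is scalar and a scalar congruence has the same effect.

These congruences commute with $J$. Combining them and multiplying by $\sqrt\rho$, we obtain a member of $\mathcal O$ with eigenvalues in $\{\pm1,\pm\rho\}$. Approximate it by $G^TKG$ and take $L=(GG^T)^{-1}$. □

*Proof of Theorem 2.2.* We begin with the lower bound. Suppose that (3) holds. For a vector $v\ne0$ put

$$k=\sigma v^*Kv,\quad q=(Kv)^*\underline W(Kv),\quad \bar q=(Kv)^*\overline W(Kv),\quad \ell=v^*Lv>0.$$

Since $\overline W-\chi\underline W=(\chi^2-1)W_2$ and $\chi\overline W-\underline W=(\chi^2-1)W_1$, we have

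$$\bar q\ge\max(\chi q,\ q/\chi).\tag{6}$$

As $K$ is indefinite, some $v$ has $k\le0$. For that vector, $\kappa\ell\ge k+\bar q\ge\chi(k+q)\ge\chi\ell$. Hence $\kappa\ge\chi$.

Now let $(\omega,v)$ be an eigenpair with $r=|\omega|>1$. Then $KJv=\omega JKv$, and $J$ commutes with $L$, $\underline W$, and $\overline W$. Testing (3) with $v$ and with $Jv$ gives

$$\ell\le k+q,\qquad \ell\le\omega k+r^2q,\qquad \omega k+r^2\bar q\le\kappa\ell.\tag{7}$$

Suppose that $k\le0$. The real number $\omega k$ is at least $\chi r^2k$, so $\kappa\ell\ge\chi r^2(k+q)\ge\chi r^2\ell$.

Suppose that $k>0$ and $\omega=-r$. Adding $r$ times the first inequality in (7) to the second gives $rq\ge\ell$. Therefore

$$\kappa\ell\ge(\omega k+r^2q)+(\chi-1)r^2q\ge\big(1+(\chi-1)r\big)\ell.$$

Suppose that $k>0$ and $\omega=r$. If $r\le\chi$, then $1+(1-\chi^{-1})r\le\chi\le\kappa$. Otherwise $\beta=(r/\chi-1)/(r-1)$ lies in $[0,1]$, and

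$$\kappa\ell\ge rk+\frac{r^2q}{\chi}=r(1-\beta)(k+q)+\beta(rk+r^2q)\ge\Big(1+r-\frac r\chi\Big)\ell.$$

This proves the lower bound.

For the upper bound we may assume $\sigma\in\{0,1\}$, replacing $K$ by $\sigma K$ if $\sigma\ne0$. We split $K$ into a direct sum and construct a design for each summand.

Suppose there is a real eigenpair with $|\omega|>1$ and $\sigma v^TKv=1$. Since $K\Omega$ is symmetric and $\omega\ne1/\omega$, we have $v^TKJv=0$. Also $(Jv)^TK(Jv)=\omega$. So $K$ is nondegenerate on $\mathcal U=\operatorname{span}\{v,Jv\}$, which is invariant under $J$ and $\Omega$. The identity $(Ju)^TK(Jw)=u^TK\Omega w$ shows that the $K$-orthogonal complement of $\mathcal U$ is also invariant under $J$. In the basis $(v\pm Jv)/\sqrt2$, a block-diagonal congruence therefore splits off the summand

$$\frac12\begin{bmatrix}1+\omega&1-\omega\\1-\omega&1+\omega\end{bmatrix},\tag{8}$$

whose eigenvalues are $1$ and $\omega$.

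For this summand let $w=-1/(1+\omega)$. Take $(W_1,W_2)=(wI,0)$ if $\omega<-1$, and $(W_1,W_2)=(0,-wI/\chi)$ if $\omega>1$. Then $\underline W=wI$ and $\overline W=\bar wI$, with $\bar w=\chi w$ or $\bar w=w/\chi$, respectively. Since

$$1+w=\omega+w\omega^2=\frac{\omega}{1+\omega}>0,$$

the matrix $\underline M$ is a positive multiple of $I$, and we take $L=\underline M$. This design guarantees $1+(1-\bar w/w)\omega$, which is the value listed in the theorem.

Repeat the splitting as long as possible, and let $K'$ be the remaining summand, if any. Each eigenvalue of its pencil with $|\omega|>1$ has an eigenvector with $\sigma v^*K'v\le0$. So $\chi\rho(K')^2$ does not exceed the maximum in the theorem.

By Theorem 3.1, choose a block-diagonal $L_0\succ0$ with $\kappa(L_0^{-1}K')$ arbitrarily close to $\rho(K')$. Take $W_1=sL_0^{-1}$, $W_2=0$, and $L=\lambda_{\min}(L_0^{-1}\underline M)L_0$. As $s\to\infty$, this is a design whose guaranteed value tends to $\chi\,\kappa(L_0^{-1}K')^2$. The direct sum of all these designs guarantees the largest of their values. □

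The linear growth in Corollary 2.4 persists even if $L$ may be chosen after the admissible weight is known. Assume the hypotheses of that corollary with $\sigma>0$ and $\rho>1$, and let $\underline M\succeq0$ and $\overline M\succ0$. By Appendix A there is an eigenpair with $\omega=-\rho$ and $k=1$. Testing $\underline M$ with $Jv$ gives $q\ge1/\rho$, so $\bar q\ge\chi/\rho$ by (6). Comparing Rayleigh quotients at $Jv$ and $v$ shows that every block-diagonal $L\succ0$ satisfies

$$\kappa(L^{-1}\overline M)\ge\frac{\rho^2\bar q-\rho}{1+\bar q}\ge\frac{(\chi-1)\rho^2}{\rho+\chi}.\tag{9}$$

## 4. Using the formula

We now give an explicit optimal design, compare the methods of [4] with the optimal values, and consider the effect of eigenvalue clustering.

### 4.1. An explicit optimum for $C$ positive definite

Assume, as in [6], that $C\succ0$ and $S=A+B^TC^{-1}B\succ0$. Then Corollary 2.4 applies. Let

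$$\alpha=\max\{0,-\lambda_{\min}(S^{-1}A)\}.$$

Since $X_{11}=S^{-1}$ and $A\preceq S$, Lemma 2.1 gives $\rho+\rho^{-1}=2+4\alpha$.

By a block-diagonal congruence and the singular value decomposition, we may take $S=I$, $C=I$, and $B$ diagonal. Then $K$ is a direct sum of matrices

$$\begin{bmatrix}g&b\\b&-1\end{bmatrix},\qquad g=1-b^2\ge-\alpha,\tag{10}$$

and of scalars $\pm1$. The scalars are covered by the case $b=0$.

THEOREM 4.1. *Let $C\succ0$, $S\succ0$, and $\alpha>0$. Put $\tau=1/(2\alpha)$ and*

$$D=\tau S^{-1},\qquad E=(1+\tau)C^{-1}-\tau C^{-1}BS^{-1}B^TC^{-1},\qquad L=\begin{bmatrix}S+\tau A&0\\0&\tau C\end{bmatrix}.$$

*For $\sigma=1$ and every $\chi\ge1$, the design $(\operatorname{diag}(D,E),0,L)$ guarantees the optimal value $1+(\chi-1)\rho$.*

*Proof.* On the summand (10) we have $D=\tau$, $E=e$, and $L=\operatorname{diag}(e,\tau)$, where $e=1+\tau g\ge\frac12$. Direct multiplication gives $\underline M=L$, and hence $\overline M=L+(\chi-1)(L-K)$. The matrix $L^{-1}(L-K)$ has determinant 1 and trace $2+1/(\tau e)\le2+4\alpha$. Its eigenvalues are therefore at most $\rho$. □

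### 4.2. The Bramble–Pasciak-like methods

The methods of [4] use

$$P=\begin{bmatrix}A_0&B^T\\0&-C_0\end{bmatrix},\qquad H=\begin{bmatrix}A_0&0\\0&C-C_0\end{bmatrix}.$$

The matrix $M=HP^{-1}K$ is that of (2) with $\sigma=1$ and $W=\operatorname{diag}(0,C_0^{-1})$. With $\Pi=\operatorname{diag}(0,I_m)$ we have $P=H+K\Pi$, so

$$K^{-1}P=K^{-1}H+\Pi,\qquad M^{-1}=K^{-1}+\Pi H^{-1}.\tag{11}$$

**4.2.1. The CG method.** The following bound is of the kind proved in [3, 17]. Here $A$ may be indefinite.

THEOREM 4.2. *Let $C\succ0$, $S\succ0$, $\chi>1$, and $A_0=\chi^{-1}A+B^TC^{-1}B$. Put $u=(\chi-1)(1+\alpha)$ and $\gamma=\sqrt{u/(1+u)}$. Whenever $C/\chi\preceq C_0\prec C$, the eigenvalues of $P^{-1}K$ lie in $[\chi(1-\gamma),\chi(1+\gamma)]$. Moreover,*

$$\frac{1+\gamma}{1-\gamma}\le2+(\chi-1)(\rho+2+\rho^{-1})\le4\kappa_1(\chi).\tag{12}$$

*Proof.* First let $C_0=C/\chi$, and write $\nu=\chi-1$. On the summand (10),

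$$M=\begin{bmatrix}1+\nu b^2&-\nu b\\-\nu b&\nu\end{bmatrix},\qquad H=\frac1\chi\begin{bmatrix}1+\nu b^2&0\\0&\nu\end{bmatrix}.$$

The eigenvalues of $H^{-1}M$ are $\chi\big(1\pm\sqrt{\nu b^2/(1+\nu b^2)}\big)$. They lie in the stated interval because $\nu b^2\le u$. That interval contains 1, since $\gamma\ge\gamma^2\ge\nu/\chi$.

Let $\mu_1\le1\le\mu_2$ be the reciprocals of its endpoints. By (11), for any $C_0$ in the stated range the eigenvalue inclusion is equivalent to

$$(\mu_1I-\Pi)H^{-1}\preceq K^{-1}\preceq(\mu_2I-\Pi)H^{-1}.$$

Increasing $C_0$ increases $(C-C_0)^{-1}$, which lowers the left side and raises the right side. The inclusion thus holds throughout the range. Finally, $(1+\gamma)/(1-\gamma)=(\sqrt u+\sqrt{1+u})^2\le2+4u$, which gives (12). □

For fixed $\chi>1$, the upper bound (12) and the lower bound (9) are both asymptotic to $(\chi-1)\rho$ as $\rho\to\infty$. To leading order, neither a nonzero $D$ nor another block-diagonal preconditioner can improve on this method.

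**4.2.2. The $H$-MINRES method.** When $C$ is only semidefinite, one takes $A_0\succ0$ and $C_0=-M_0$ with $M_0\succ0$, so that $H\succ0$.

The advantage of this method over block-diagonal preconditioning is explained in [4] by the idealized choice $A_0=A$. With the exact Schur complement, the eigenvalues are then $\pm1$, independently of the pencil $(C+BA^{-1}B^T,C)$. For indefinite $A$, however, that choice makes $H$ indefinite. With positive definite blocks the pencil limits both preconditioners equally.

THEOREM 4.3. *Let $C\succeq0$ and $C_0=-M_0$. Then*

$$\inf_{A_0\succ0,\ M_0\succ0}\kappa(P^{-1}K)=\rho.$$

*Proof.* Given $L=\operatorname{diag}(L_1,L_2)\succ0$, take $A_0=sL_1$ and $M_0=sL_2$. Then $P/s\to L$ as $s\to\infty$, so the infimum is at most $\rho$ by Theorem 3.1.

For the reverse inequality we may assume by continuity that $C\succ0$. Since $P^{-1}K=H^{-1}M$, Theorem 3.1 gives $\kappa(P^{-1}K)\ge\rho(M)$. It suffices to show that $\rho(M)\ge\rho(K)$.

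By (11), $M^{-1}$ and $K^{-1}$ have the same leading block $X=(A+B^TC^{-1}B)^{-1}$. The leading block of $M$ is $M_{11}=A-B^TM_0^{-1}B$. Hence

$$I-XA=XB^TC^{-1}B,\qquad I-XM_{11}=XB^T\widehat C^{-1}B,$$

where $\widehat C=(C^{-1}+M_0^{-1})^{-1}\preceq C$. The nonzero eigenvalues of these two matrices are those of the definite pencils $(BXB^T,C)$ and $(BXB^T,\widehat C)$.

The function $f(t)=|t|+|1-t|$ is convex and has a minimum at $0$. Lemma 2.1 therefore gives

$$\rho(K)+\rho(K)^{-1}=2\max_{y\ne0}f\Big(\frac{y^TBXB^Ty}{y^TCy}\Big),$$

and the same formula for $M$ with $\widehat C$ in place of $C$. That replacement moves each quotient away from $0$ without changing its sign, so it cannot decrease $f$. □

### 4.3. Iteration bounds

A condition number ignores gaps in the spectrum. We show that $\rho$ still governs the CG bound when gaps are taken into account, although only logarithmically.

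Let the preconditioner also be inexact. For a design with $\underline M\succ0$, let $\Lambda$ be the set of eigenvalues of all matrices $\widetilde L^{-1}(\sigma K+KWK)$, where $W$ is admissible and $\widetilde L$ is block diagonal with $L\preceq\widetilde L\preceq\chi L$.

Let $N_\sigma(\varepsilon)$ be the least degree, over all such designs, of a polynomial $p$ with $p(0)=1$ and $|p|\le\varepsilon$ on $\Lambda$. This is the best iteration count certified by the min-max bound on $\Lambda$. An individual run may be shorter.

THEOREM 4.4. *For each $\chi>1$ there are constants $c_1,c_2>0$, depending only on $\chi$, such that*

$$c_1\log(2\rho)\log(1/\varepsilon)\le N_\sigma(\varepsilon)\le c_2\log(2\rho)\log(1/\varepsilon)$$

*for all nonsingular indefinite $K$, all $\sigma$, and all $0<\varepsilon\le\frac12$.*

*Proof.* By Theorem 3.1 and rescaling, choose $L_0$ so that the eigenvalues of $(L_0^{-1}K)^2$ lie in $[1,2]\cup[\rho^2,2\rho^2]$. Let $Q=KL_0^{-1}K$, and take $s>0$ so large that $\pm\sigma K\preceq sQ/2$.

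For the design $(sL_0^{-1},0,sL_0/(2\chi))$, every admissible matrix (2) lies between $sQ/2$ and $2\chi sQ$. The Courant–Fischer theorem gives $\Lambda\subset[1,c]\cup[\rho^2,c\rho^2]$ with $c=8\chi^2$. As is usual for two clusters [1], we use a product,

$$p(x)=\Big(1-\frac xc\Big)^j\Big(1-\frac{x}{c\rho^2}\Big)^l.$$

Its modulus is at most $e^{-j/c}$ on the first interval and $\rho^{2j}e^{-l/c}$ on the second. The choices $j=\lceil c\log(1/\varepsilon)\rceil$ and $l=j\lceil1+2c\log\rho\rceil$ prove the upper bound.

For the lower bound, take any design with $\underline M\succ0$ and any corresponding $p$. Let $\lambda=\lambda_{\min}(L^{-1}\underline M)$ and $\mu=\lambda_{\max}(L^{-1}\overline M)$. Taking $\widetilde L=tL$ shows that $\Lambda$ contains $[\lambda/\chi,\lambda]$ and $[\mu/\chi,\mu]$. By Theorem 2.2,

$$\mu/\lambda\ge\max\{\chi,(1-\chi^{-1})\rho\}.\tag{13}$$

The function $\Phi(r)=\log\max_{|z|=r}|p(z)|$ is nonnegative and convex in $\log r$. In the disk $|z|<\chi\lambda$ slit along $[\lambda/\chi,\lambda]$, the harmonic measure of the slit is at least some $h=h(\chi)>0$ on the circle $|z|=\lambda$. The two-constant theorem [14] gives

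$$\Phi(\lambda)\le\Phi(\chi\lambda)-h\log(1/\varepsilon).$$

Since $\mu\ge\chi\lambda$, convexity implies

$$\Phi(\mu)\ge h\log(1/\varepsilon)\,\frac{\log(\mu/\lambda)}{\log\chi}.$$

On the other hand, $|p|\le1$ on $[\mu/\chi,\mu]$, so Bernstein's lemma [14] gives $\Phi(\mu)\le c_3(\chi)\deg p$. By (13), $\log(\mu/\lambda)\ge c_4(\chi)\log(2\rho)$ with $c_4(\chi)>0$. The lower bound follows. □

## 5. Examples

The values in this section are evaluated from the formulas above. Let $A=-k^2I$ and $C=I$, and let $B$ be square and nonsingular. Then $S=B^TB-k^2I$ has the form of a Helmholtz operator.

The matrix $K_\theta$ is singular exactly when $k\sqrt\theta$ is a singular value of $B$. If $b_+$ and $b_-$ are the nearest singular values above and below $k$, then $\rho_\pm=(b_\pm+k)/|b_\pm-k|$. For $k=99$ and $\chi=2$, Corollary 2.3 gives the following.

| Singular values of $B$ | $\rho_+$ | $\rho_-$ | $\kappa_1(2)$ | $\kappa_0(2)$ | $\kappa_{-1}(2)$ |
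|---|---|---|---|---|---|
| 101, 121 | 100 | 1 | 101 | 20000 | 20000 |
| 81, 101 | 100 | 10 | 200 | 20000 | 20000 |
| 97, 121 | 10 | 98 | 19208 | 19208 | 200 |

In the first row $S$ is positive definite. Theorem 4.2 bounds the condition number of the Bramble–Pasciak-like CG method by $104.01$, against the optimal value $101$. Neither block-diagonal MINRES nor the $H$-MINRES method of section 4.2.2 can have a condition number below $100$. In the other two rows $S$ is indefinite, and the better sign of $\sigma$ depends on the side of $k$ on which the nearer singular value lies.

## 6. Conclusions

We have determined the best eigenvalue interval that the reformulation (2) can guarantee with block-diagonal weights and preconditioner. For $C\succeq0$ and the inertia of a minimizer, a positive $\sigma$ reduces the optimal ratio from $\chi\rho^2$ to $1+(\chi-1)\rho$. If also $C\succ0$, this value has an explicit optimizer whenever $\rho>1$, and the Bramble–Pasciak-like CG method nearly attains it. The same number $\rho$ is the limit of block-diagonal preconditioning and, for $C\succeq0$, of the $H$-MINRES preconditioner with positive definite blocks.

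The optimal blocks are generally dense, so these values serve as benchmarks for practical choices. The lower bounds do not cover $F\ne0$ or constraint preconditioners. Those cases, different accuracies for $D$ and $E$, and the sharp constants in Theorem 4.4 are not treated here.

## Appendix A. Proofs

Write $K=K_d+K_o$ and $K^{-1}=X_d+X_o$, separating the diagonal from the off-diagonal blocks. Then $\Omega=(X_d+X_o)(K_d-K_o)$ and $\Omega^{-1}=(X_d-X_o)(K_d+K_o)$. Since $X_dK_d+X_oK_o=I$,

$$\Omega+\Omega^{-1}+2I=4X_dK_d=4\operatorname{diag}(X_{11}A,\,-X_{22}C).$$

The eigenvalues of $X_dK_d$ are thus $g=(\omega+1)^2/(4\omega)$, and

$$|g|+|1-g|=\frac{|\omega+1|^2+|\omega-1|^2}{4|\omega|}=\frac{|\omega|+|\omega|^{-1}}2.$$

The matrices $I-X_{11}A=X_{12}B$ and $I+X_{22}C=(BX_{12})^T$ have the same nonzero eigenvalues, and $g=1$ gives the least possible value of $|g|+|1-g|$. Either block therefore gives the maximum. This proves Lemma 2.1.

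Now let $C\succeq0$, $|\omega|>1$, and $\zeta=(\omega-1)/(\omega+1)$, so that $\operatorname{Re}\zeta>0$. For $v=(x,y)$, equation (4) reads

$$\zeta Ax+B^Ty=0,\qquad Bx=\zeta Cy.\tag{14}$$

Let $\eta=y^*Cy$. If $\eta=0$, then $Cy=0$ and $Bx=0$, so $(\zeta x,y)$ is a null vector of $K$. This is impossible, and hence $\eta>0$.

From (14), $x^*B^Ty=\bar\zeta\eta$ and $x^*Ax=-(\bar\zeta/\zeta)\eta$. The latter is real and $\operatorname{Re}\zeta>0$, so $\zeta$ is real and positive. It follows that

$$x^*Ax=-\eta<0,\qquad v^*Kv=2(\zeta-1)\eta.$$

In particular, no such eigenpair exists if $A\succeq0$ or $C=0$. In general there are two possibilities:

- $\zeta>1$, in which case $\omega<-1$ and $v^*Kv>0$;
- $0<\zeta<1$, in which case $\omega>1$ and $v^*Kv<0$.

Equation (14) says exactly that $(\zeta x,y)$ is a null vector of $K_\theta$ with $\theta=\zeta^2$, and $|\omega|=(\zeta+1)/|\zeta-1|$. The largest moduli in the two cases are therefore $\rho_+$ and $\rho_-$. Substitution in Theorem 2.2 proves Corollary 2.3.

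Finally, suppose that $K$ also has $n$ positive eigenvalues and that some $\omega>1$ occurs, with real eigenvector $v$. The splitting that led to (8), applied to $-K$, removes from $K$ a negative definite $2\times2$ summand. The remaining matrix has order $n+m-2$ and still has $n$ positive eigenvalues. But its trailing block, of order $m-1$, is negative semidefinite, so it can have at most $n-1$ positive eigenvalues. This contradiction shows that $\rho_-=1$ and proves Corollary 2.4.
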